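# A Sharp Local Optimality Threshold and Global Bounds for Penalty Decomposition on Strongly Convex Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the points reached by the exact, the Armijo-type and the derivative-free penalty decomposition methods when a smooth, strongly convex function with condition number $\kappa$ is minimized over the vectors of $\mathbb R^n$ with at most $s$ nonzero components. The known guarantee, the Lu–Zhang conditions, is met by the minimizer on any support of size $s$. Suppose that the inner tolerance is $o(1/\tau)$, or $o(1/\tau^2)$ in the derivative-free case, where $\tau$ is the penalty parameter. We prove that every limit point is then a local minimizer, provided that $(\kappa-1)/(\kappa+1)<1/\sqrt{n-s+1}$. This threshold is sharp for all three methods, and for the two inexact methods $o$ cannot be replaced by $O$. We also show that the published convergence theorem of the derivative-free method needs an additional assumption. We then compare the best feasible iterate with the best vector having $s/r$ nonzero components, $r>1$, measuring objective gaps from the unconstrained minimum. For a small initial penalty, in the limit of slow penalty growth and accurate inner loops, the worst-case ratio of the two gaps is $\kappa/(2\sqrt r-1)$ up to an additive term smaller than one. For $\kappa>1$, it stays above one however large $r$ is.

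**Keywords** Cardinality constraint · Penalty decomposition method · Basic feasibility · Approximation ratio · Derivative-free optimization

**Mathematics Subject Classification** 90C26 · 90C30 · 90C56

## 1 Introduction

This paper is concerned with smooth minimization under a bound on the number of nonzero variables. Best subset selection [1] and the pruning of neural networks [2] are typical sources of such problems, which are $\mathcal{NP}$-hard already for least squares [3].

Penalty decomposition (PD) methods couple the variables with a sparse copy through a quadratic penalty, update the two blocks alternately, and drive the penalty parameter to infinity. They were introduced by Lu and Zhang [4]. Lapucci, Levato and Sciandrone [5] proposed a version based on Armijo line searches and a derivative-free version. Extensions to other feasible sets and to quasi-Newton steps can be found in [6,7].

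The convergence theorems of [4,5] assert that limit points satisfy the Lu–Zhang conditions. These conditions can also be obtained by fixing $s$ indices arbitrarily and minimizing over them, so they say nothing about the support that is selected. They do not even imply basic feasibility [8], which for a convex objective is the same as local optimality. In [5, Remark 3.3], basic feasibility is derived from properties of the generated sequence that cannot be checked in advance. The methods of [8–10] enforce it by exploring other supports. A related failure of local optimality under rank constraints is studied in [11].

Our aim is to determine what the unmodified PD methods guarantee beyond the Lu–Zhang conditions. We consider smooth, strongly convex objectives with condition number $\kappa$, and we make three contributions.

- (a) With sufficiently accurate inner loops, the limit points are local minimizers if $(\kappa-1)/(\kappa+1)<1/\sqrt{n-s+1}$, and this threshold is sharp. If $(\kappa-1)/(\kappa+1)>\sqrt{s/n}$, there are quadratic problems on which all three methods, run slowly and accurately from the origin, converge back to the origin, although the gradient there is nonzero.
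- (b) We identify the accuracy that the two inexact methods need. In doing so, we give a counterexample to [5, Theorem 4.1] and an assumption that repairs it.
- (c) We bound the objective gap in terms of the gap of any vector with $s/r$ nonzero components. For slow and accurate runs with a small initial penalty, the worst-case ratio of the best feasible iterate is determined within an additive term smaller than one.

Bounds of type (c) are well developed for other algorithms, under restricted versions of our assumptions. Iterative hard thresholding matches the value of the sparser vector when $r>\kappa^2$ [12,13]. The thresholding operators of Liu and Barber [13] need only $r>2\kappa-1$. Axiotis and Sviridenko [14] obtain $r=O(\kappa)$ by adaptive regularization, and they also give bounds for a local search in terms of the gap from the unconstrained minimum. The exponent of $\kappa$ cannot be lowered in polynomial time, under a form of the small-set expansion hypothesis [15]. We are not aware of earlier bounds of this kind for PD methods. Our results show that, unlike these algorithms, PD methods can miss the value of the sparser vector for arbitrarily large $r$. When $r$ is much smaller than $\kappa^2$, on the other hand, their ratio is far better than that of the worst fixed points of hard thresholding.

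Section 2 describes the methods and their common properties. Sections 3, 4 and 5 are devoted to (a), (b) and (c), respectively. Section 6 lists some open questions.

## 2 Background

Given integers $0<s<n$, we consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le s. \tag{1}$$

Unless otherwise stated, the following assumption is in force.

**Assumption 2.1** The function $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz continuous, with $0<\mu\le L$.

We denote by $x^*$ the unconstrained minimizer of $f$, and we set

$$f^*=f(x^*),\qquad \kappa=\frac L\mu,\qquad c=\frac{\kappa-1}{2\sqrt\kappa}.$$

The complement of an index set $I$ is $\bar I$, the vector of ones is $\mathbf 1$, and inequalities between vectors are componentwise.

**Definition 2.1** A feasible point $\bar x$ satisfies the *Lu–Zhang conditions* if $\bar x_{\bar I}=0$ and $\nabla_I f(\bar x)=0$ for some $I$ with $|I|=s$. It is a *BF-vector* (basic feasible vector) if, in addition, $\|\bar x\|_0=s$ or $\nabla f(\bar x)=0$.

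Local minimizers are BF-vectors. For convex $f$ the converse also holds, since the feasible set is a subspace near a point with $s$ nonzero components.

### 2.1 The Three Penalty Decomposition Methods

Let $I(x)$ be the set of the indices of the $s$ largest components of $x$ in absolute value, with ties broken by a fixed rule. Setting the other components to zero gives a projection $P(x)$ onto the feasible set. Let

$$q_\tau(x,y)=f(x)+\frac\tau2\|x-y\|^2 .$$

The methods of [4,5] are instances of the following scheme.

---

**Algorithm 1:** Penalty decomposition

**Input:** a feasible $x^0=y^0$, penalties $\tau_k=\tau_0\theta^k$ with $\tau_0>0$ and $\theta>1$, positive tolerances $\varepsilon_k\to0$.

For $k=0,1,\dots$

1. Set $(u^0,v^0)=(x^k,y^k)$ or, in case of a *restart*, $(u^0,v^0)=(x^0,y^0)$.
2. Until the inner stopping test holds, compute $u^{\ell+1}$ from $u^\ell$ by an *$x$-step* on $q_{\tau_k}(\cdot,v^\ell)$, and set $v^{\ell+1}=P(u^{\ell+1})$.
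3. Let $(x^{k+1},y^{k+1})$ be the last pair $(u^\ell,v^\ell)$.

---

*Exact PD* [4]. The $x$-step minimizes $q_{\tau_k}(\cdot,v^\ell)$. The inner loop makes at least one iteration and stops when $\|\nabla_xq_{\tau_k}(u^\ell,v^\ell)\|\le\varepsilon_k$.

*Armijo PD* [5, Algorithm 2]. The stopping test is the same. The $x$-step is $u^{\ell+1}=u^\ell-\alpha g$, with $g=\nabla_xq_{\tau_k}(u^\ell,v^\ell)$. Here $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ that decreases $q_{\tau_k}(\cdot,v^\ell)$ by at least $\gamma\alpha\|g\|^2$, with $\beta,\gamma\in\,]0,1[$. Since this function is $\tau_k$-strongly convex,

$$\alpha\le1,\qquad \alpha\tau_k\le2(1-\gamma). \tag{2}$$

*DFPD* [5, Algorithm 4]. The parameters are $\gamma,\delta\in\,]0,1[$ and $\sigma>1$, and $\varepsilon_k<1$. Each of the directions $e_1,\dots,e_n,-e_1,\dots,-e_n$ has a tentative step, which is reset to $1$ at every outer iteration. The $x$-step scans the directions in this order. A step $t$ is *acceptable* if it decreases $q_{\tau_k}(\cdot,v^\ell)$ by at least $\gamma t^2$. An unacceptable tentative step is multiplied by $\delta$. An acceptable one is multiplied by $\sigma$ as long as the result is acceptable, and the point is moved by the resulting tentative step only if this exceeds $\varepsilon_k$. The inner loop stops when all tentative steps are at most $\varepsilon_k$.

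The inner loops are finite; see [4] and [5, Propositions 3.2 and 4.2]. The three restart tests differ, and we use only their common property:

$$\text{a restart can occur only if } q_{\tau_k}(x^k,y^k)>f(x^0). \tag{3}$$

### 2.2 The Accuracy of the Inner Loop

We set $\nu_k=\varepsilon_k$ for exact PD and Armijo PD. For DFPD we set

$$\nu_k=\sqrt n\,\max\{\sigma,1/\delta\}\Big(\gamma+\frac{L+\tau_k}{2}\Big)\varepsilon_k .$$

**Lemma 2.1** *For each of the three methods and every $k$, we have $y^{k+1}=P(x^{k+1})$ and*

$$\|\nabla f(x^{k+1})+\tau_k(x^{k+1}-y^{k+1})\|\le\nu_k, \tag{4}$$

$$q_{\tau_k}(x^{k+1},y^{k+1})\le q_{\tau_k}(x^k,y^k), \tag{5}$$

$$\mu\|x^{k+1}\|\le\|\nabla f(0)\|+\nu_k. \tag{6}$$

**Proof** The identity $v^\ell=P(u^\ell)$ holds throughout the algorithm. For the first two methods, (4) is the stopping test.

In the last scan of DFPD the point does not move, and along each direction $d$ some step $t\le\max\{\sigma,1/\delta\}\varepsilon_k$ is found unacceptable. Therefore

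$$t\,\nabla_xq_{\tau_k}(x^{k+1},y^{k+1})^Td+\frac{L+\tau_k}{2}t^2>-\gamma t^2 .$$

Taking $d=\pm e_i$ for all $i$ gives (4).

The inner iterations do not increase $q_{\tau_k}$, and by (3) neither does a restart. This proves (5).

Finally, let $x=x^{k+1}$. Since $(x-P(x))^Tx\ge0$, (4) gives $\nabla f(x)^Tx\le\nu_k\|x\|$. Strong convexity gives $\nabla f(x)^Tx\ge\nabla f(0)^Tx+\mu\|x\|^2$, and (6) follows. □

## 3 Basic Feasibility of the Limit Points

The positive result of this section requires

$$\tau_k\nu_k\to0. \tag{7}$$

This means $\tau_k\varepsilon_k\to0$ for exact PD and Armijo PD, and $\tau_k^2\varepsilon_k\to0$ for DFPD. We first show that a limit point can have fewer than $s$ nonzero components only if its gradient is spread over enough components.

**Proposition 3.1** *Let $\{x^k\}$ be generated by any of the three methods, and assume (7). Then the sequence is bounded, and every cluster point $\bar x$ satisfies the Lu–Zhang conditions together with*

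$$\big(s-\|\bar x\|_0\big)\,\|\nabla f(\bar x)\|_\infty^2\le c^2\,\|\nabla f(\bar x)\|^2. \tag{8}$$

**Proof** Boundedness follows from (6). Take a subsequence along which $x^{k+1}\to\bar x$ and $I(x^{k+1})=I$ is constant, and let $g=\nabla f(\bar x)$. By (4),

$$\tau_k\nabla_If(x^{k+1})\to0,\qquad \tau_kx^{k+1}_{\bar I}\to-g_{\bar I}.$$

Hence $g_I=0$ and $\bar x_{\bar I}=0$, which are the Lu–Zhang conditions.

Let $d^k=\tau_k(x^{k+1}-\bar x)$, so that $d^k_{\bar I}\to-g_{\bar I}$. The standard inequality [16, Theorem 2.1.12] can be written as

$$\Big\|\nabla f(x)-\nabla f(\bar x)-\frac{L+\mu}2(x-\bar x)\Big\|\le\frac{L-\mu}2\|x-\bar x\|.$$

We apply it with $x=x^{k+1}$, multiply by $\tau_k$, and keep only the components in $I$ on the left. This gives

$$(L+\mu)\|d_I^k\|\le(L-\mu)\|d^k\|+2\tau_k\nu_k .$$

Thus $\{d^k\}$ is bounded. Any of its cluster points $d$ satisfies $(L+\mu)^2\|d_I\|^2\le(L-\mu)^2(\|d_I\|^2+\|g\|^2)$, that is, $\|d_I\|\le c\|g\|$.

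There are $s-\|\bar x\|_0$ indices $j\in I$ with $\bar x_j=0$. For each of them, the definition of $I(x^{k+1})$ gives $|d^k_j|\ge\|d^k_{\bar I}\|_\infty$, and so $|d_j|\ge\|g\|_\infty$. Summing the squares proves (8). □

Most of our negative results use one family of quadratic functions. Write $x=(a,b)\in\mathbb R^s\times\mathbb R^{n-s}$. Given $h,w\in\mathbb R^s$ and $\xi\in\mathbb R^{n-s}$ with $\|\xi\|_\infty=1$, let

$$f(a,b)=\frac p2\|a-\hat a(b)\|^2+\frac12(b-\xi)^TW(b-\xi), \tag{9}$$

where

$$\hat a(b)=h+\frac{\xi^Tb}{\|\xi\|^2}\,w,\qquad W=\mu\,\mathrm{Id}+(\rho-\mu)\frac{\xi\xi^T}{\|\xi\|^2}.$$

We use two choices of the data:

- *uncoupled:* $w=0$, $p=\mu$, $\rho=L$;
- *coupled* (for $\kappa>1$): $\|w\|=c\|\xi\|$, $\rho=(L+\mu)/2$, $p=L\mu/\rho$.

In the coupled case we have $p(1+c^2)=\rho$. On the plane spanned by $(w,0)$ and $(0,\xi)$, the Hessian in the normalized basis is

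$$\begin{pmatrix}p&-pc\\-pc&pc^2+\rho\end{pmatrix}.$$

This matrix has trace $L+\mu$ and determinant $L\mu$, and the remaining eigenvalues of the Hessian are equal to $p$ or $\mu$. In the uncoupled case the eigenvalues are $\mu$ and $L$. Hence Assumption 2.1 holds in both cases.

We have $x^*=(h+w,\xi)$ and $f^*=0$. The minimizer of $f$ on $\{b=0\}$ is $\bar x=(h,0)$, with

$$f(\bar x)=\tfrac\rho2\|\xi\|^2,\qquad \nabla f(\bar x)=(0,-\rho\xi).$$

Let $Q_\tau(x)=f(x)+\frac\tau2\|b\|^2$ and $\lambda=\lambda(\tau)=\rho/(\rho+\tau)$. Completing the square gives

$$Q_\tau(x)=f(\bar x)-\frac{\rho\lambda}2\|\xi\|^2+\frac p2\|a-\hat a(b)\|^2+\frac12(b-\lambda\xi)^T(W+\tau\,\mathrm{Id})(b-\lambda\xi). \tag{10}$$

The minimizer of $Q_\tau$ is therefore $x(\tau)=(h+\lambda w,\lambda\xi)$, which tends to $\bar x$ as $\tau\to\infty$. Since $Q_\tau$ is $\mu$-strongly convex, (4) implies

$$\|x^{k+1}-x(\tau_k)\|\le\nu_k/\mu\qquad\text{whenever } I(x^{k+1})=\{1,\dots,s\}. \tag{11}$$

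**Lemma 3.1** *Let $f$ be given by (9), with $h\le0$ and $h+w\le-K\mathbf 1$ for some $K>1$. There exist $\bar\tau>0$, $\bar\theta>1$ and $\bar\nu>0$, depending only on $f$, with the following property. Suppose that*

$$\tau_0\le\bar\tau,\qquad\theta\le\bar\theta,\qquad(L+\tau_k)\nu_k\le\bar\nu\ \text{ for all }k, \tag{12}$$

*and that $f(x^0)\ge f(\bar x)$, as is the case for $x^0=0$. Then each of the three methods gives $I(x^k)=\{1,\dots,s\}$ for all $k\ge1$, and $x^k\to\bar x$.*

**Proof** Call $(a,b)$ *regular* if $a_j<-\|b\|_\infty$ for all $j$. At such a point $P(a,b)=(a,0)$. By (11), it suffices to prove that $x^k$ is regular for every $k\ge1$.

Let $C=\sqrt{3\kappa}\,(1+\|w\|)$, and fix $\eta>0$ with $2C\eta<K-1$ and $L\eta^2\le\rho$. Choose $\bar\theta$ and $\bar\nu$ so that

$$\frac{\bar\theta\bar\nu}{\mu\rho}+(\bar\theta-1)\|(w,\xi)\|\le\eta .$$

By (4), we have $\mu\|x^1-x^*\|\le\tau_0\|x^1\|+\nu_0$, and $\|x^1\|$ is bounded by (6). Since $x^*$ is regular, so is $x^1$, provided that $\bar\tau$ and $\bar\nu$ are small enough.

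Now let $x^k$ be regular, with $k\ge1$, and write $\tau=\tau_k$, $\lambda=\lambda(\tau_k)$. We have $\lambda\le\lambda(\tau_{k-1})\le\theta\lambda$ and $\nu_{k-1}\le\theta\bar\nu\lambda/\rho$. Thus (11) gives $\|x^k-x(\tau)\|\le\eta\lambda$. Using $(L+\tau)\lambda\le L$, we obtain

$$Q_\tau(x^k)-\min Q_\tau\le\frac{L+\tau}2\eta^2\lambda^2\le\frac{\rho\lambda}2\|\xi\|^2. \tag{13}$$

By (10), it follows that $q_\tau(x^k,y^k)=Q_\tau(x^k)\le f(\bar x)\le f(x^0)$, so there is no restart.

We prove by induction that every inner iterate $u^\ell=(a^\ell,b^\ell)$ satisfies

$$a^\ell\le h+\lambda w+C\eta\lambda\mathbf 1,\qquad\|b^\ell-\lambda\xi\|\le C\eta\lambda. \tag{14}$$

Since $h+\lambda w=(1-\lambda)h+\lambda(h+w)\le-K\lambda\mathbf 1$ and $2C\eta<K-1$, these inequalities imply regularity. They hold for $\ell=0$.

Assume that they hold up to $\ell$. Let $x=(a,b)$ be any point visited by the next $x$-step, including its two endpoints. Then

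$$Q_\tau(x)\le q_\tau(x,v^\ell)\le q_\tau(u^\ell,v^\ell)\le Q_\tau(x^k).$$

From (10) and the first inequality in (13), we get

$$\|b-\lambda\xi\|\le\sqrt\kappa\,\eta\lambda,\qquad\|x-x(\tau)\|\le\sqrt{(L+\tau)/\mu}\;\eta\lambda. \tag{15}$$

If $\tau\le2L$, this proves (14) for $\ell+1$.

Let $\tau>2L$. The first bound in (15) gives the second inequality in (14), and it also gives $\hat a(b)\le h+\lambda w+C\eta\lambda\mathbf 1$ at every visited point. It is therefore enough to show, for each $j$, that $a_j^{\ell+1}\le\max\{a_j^\ell,\hat a_j(b)\}$ for some visited $b$.

- For exact PD, $(p+\tau)a^{\ell+1}=\tau a^\ell+p\,\hat a(b^{\ell+1})$.
- For Armijo PD, $a^{\ell+1}=(1-\alpha p)a^\ell+\alpha p\,\hat a(b^\ell)$, and $\alpha p\le1$ by (2).
- For DFPD, the $j$th component can increase only in the search along $e_j$, when it is still equal to $v_j^\ell=a_j^\ell$. An acceptable step $t$ then satisfies $0<t\le2p(\hat a_j(b)-a_j^\ell)/(p+\tau)\le\hat a_j(b)-a_j^\ell$.

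Thus (14) holds for every $\ell$, and $x^{k+1}$ is regular. □

For the two gradient-based methods, no other choice of the parameters removes the difficulty.

**Proposition 3.2** *Let $c^2(n-s)\ge1$. Consider exact PD or Armijo PD with arbitrary parameters. There exist a quadratic $f$ with condition number $\kappa$ and a feasible $x^0$ such that $\{x^k\}$ converges to a point that is not a BF-vector.*

**Proof** We use the coupled function (9). For Armijo PD, we scale $\mu$ and $L$ so that $L\le\gamma/2$. Let $\chi=\chi(\tau)=\max\{2,1+\rho/\tau\}$ and $\chi_0=\chi(\tau_0)$. Take

$$\xi=\mathbf 1,\quad w=-c\sqrt{n-s}\;e_1,\quad h=-(\chi_0+1)(\mathbf 1-e_1),\quad x^0=(h+\chi_0w,0).$$

For a point of the form $(h+\varphi w,\psi\xi)$, put $\pi=\varphi-\psi$ and $d=\psi-\lambda$. We claim that all iterates have this form and satisfy

$$\pi>0,\qquad\pi+\chi d\ge0,\qquad\varphi\le\chi_0. \tag{16}$$

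Since $\chi\ge2$, (16) gives $\varphi+\psi=\pi+2d+2\lambda>0$. Hence $|\psi|<\varphi\le\chi_0$, and the first $s$ components are strictly the largest in absolute value.

Conditions (16) hold at $x^0$ for $\tau=\tau_0$. They are preserved when $\tau$ grows, because $d$ increases and $\chi$ does not. In particular, they hold after a restart. It remains to consider an $x$-step, whose result we mark with a plus sign.

For exact PD, the optimality conditions are

$$p\pi^++\tau(\varphi^+-\varphi)=0,\qquad(\rho+\tau)d^+=pc^2\pi^+ .$$

They give $\tau(\pi+d)=(p+\tau)\pi^++\tau d^+$. The left-hand side is positive, so $\pi^+>0$, $d^+>0$ and $\varphi^+<\varphi$.

For Armijo PD, let $\omega=\alpha(\rho+\tau)$. Using $p(1+c^2)=\rho$, we find

$$\varphi^+=\varphi-\alpha p\pi,\qquad\pi^+=(1-\alpha\rho)\pi+\omega d,\qquad d^+=(1-\omega)d+\alpha pc^2\pi .$$

Moreover,

$$\alpha\rho+\omega/\chi<1,\qquad\omega+\chi(1-\omega)\ge0,\qquad\omega(1-1/\chi)\ge\alpha\rho .$$

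For $\tau\le\rho$, these inequalities follow from $\chi=(\rho+\tau)/\tau$ and $\omega\le2\rho<1$. For $\tau>\rho$, they follow from $\chi=2$, $\rho\le\gamma/2$ and $\omega\le2(1-\gamma)+\rho$, which is a consequence of (2). Since $d\ge-\pi/\chi$, we conclude that

$$\pi^+\ge(1-\alpha\rho-\omega/\chi)\pi>0,\qquad\pi^++\chi d^+\ge\big(\omega(1-1/\chi)-\alpha\rho\big)\pi\ge0 .$$

This proves the claim. By (11), $x^k\to(h,0)$, which has $s-1$ nonzero components and a nonzero gradient. □

We can now state the main result of this section.

**Theorem 3.1** *Consider the condition*

$$\frac{\kappa-1}{\kappa+1}<\frac1{\sqrt{n-s+1}}. \tag{17}$$

*(i) If Assumption 2.1, (7) and (17) hold, then every cluster point of each of the three methods is a BF-vector, and hence a local minimizer of (1).*

*(ii) If (17) fails, then exact PD and Armijo PD, whatever their parameters, converge to a point that is not a local minimizer for some quadratic function with condition number $\kappa$ and some starting point.*

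*(iii) Let $1\le j\le s$ and $(\kappa-1)/(\kappa+1)>\sqrt{j/(n-s+j)}$. There is a quadratic function with condition number $\kappa$ on which all three methods, started at the origin with any parameters satisfying (12), converge to a point with $s-j$ nonzero components and a nonzero gradient.*

**Proof** Condition (17) is equivalent to $c^2(n-s)<1$. At a Lu–Zhang point the gradient has at most $n-s$ nonzero components. If the gradient is nonzero, (8) therefore gives $s-\|\bar x\|_0\le c^2(n-s)<1$. This proves (i). Statement (ii) is Proposition 3.2.

The assumption in (iii) says that $K=c\sqrt{(n-s)/j}>1$. Take the coupled function (9) with $\xi=\mathbf 1$, $w=-K(e_1+\dots+e_j)$ and $h=-K\mathbf 1-w$, and apply Lemma 3.1. □

Conditions (7) and (12) are compatible. Hence (iii) with $j=1$ shows that the threshold is sharp for DFPD too. For $j=s$, the limit is the origin.

**Remark 3.1** The argument of Proposition 3.1 also applies without convexity. Let $f$ be twice continuously differentiable, and let $\bar x$ be a cluster point of exact PD or Armijo PD with $\tau_k\varepsilon_k\to0$. Let $I$, $g$ and $d^k$ be as in that proof, put $H=\nabla^2f(\bar x)$, and assume that $H_{II}$ is nonsingular. Taylor's formula gives $H_{II}d^k_I+H_{I\bar I}d^k_{\bar I}=o(1+\|d^k\|)$, so $d_I^k\to H_{II}^{-1}H_{I\bar I}g_{\bar I}$. Therefore

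$$\big|(H_{II}^{-1}H_{I\bar I}\,g_{\bar I})_j\big|\ge\|g\|_\infty\qquad\text{for all }j\in I\text{ with }\bar x_j=0 .$$

In particular, $\bar x$ is a BF-vector if every row of $H_{II}^{-1}H_{I\bar I}$ has $\ell_1$-norm smaller than one. This holds whenever $H$ is strictly diagonally dominant.

## 4 The Role of the Inner Tolerances

In [5], the tolerances may tend to zero at any rate. We show that (7) cannot be weakened to boundedness of $\tau_k\nu_k$, even for $\kappa=1$. For DFPD, a slow decay can destroy stationarity altogether.

**Proposition 4.1** *Let $\tau_k\varepsilon_k\ge\zeta>0$ for all $k$, and let $\|\nabla f(x^0)\|_\infty\le\zeta/2$. Then DFPD gives $x^k=x^0$ for all $k$.*

**Proof** For $d=\pm e_i$ and $t>\varepsilon_k$, convexity gives

$$q_{\tau_k}(x^0+td,y^0)-q_{\tau_k}(x^0,y^0)\ge-\frac{\zeta t}2+\frac{\tau_kt^2}2>0 .$$

No step longer than $\varepsilon_k$ is acceptable, so the point never moves. □

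**Example 4.1** Let $\tau_k=1.1^k$ and $\varepsilon_k=1/(k+2)$. The product $\tau_k\varepsilon_k$ attains its minimum at $k=8$, where it exceeds $1/5$. For $f(x)=\frac12\|x-\frac1{10}\mathbf 1\|^2$ and $x^0=0$, DFPD stays at the origin. No partial derivative vanishes there, so the Lu–Zhang conditions fail.

**Remark 4.1** Example 4.1 satisfies the assumptions of [5, Theorem 4.1] and contradicts its conclusion. The proof in [5] identifies $\nabla_xq_{\tau_k}(x+te_i,y)^Te_i$ with $\nabla_if(x+te_i)$ when $x_i=y_i$. The two quantities differ by $\tau_kt$, where $|t|=O(\varepsilon_k)$. If one also assumes $\tau_k\varepsilon_k\to0$, this term vanishes in the limit, and that proof is valid for every coercive, continuously differentiable $f$. A similar link between step lengths and penalties is used in the sequential penalty methods of [17].

**Theorem 4.1** *Consider either Armijo PD with $\inf_k\tau_k\varepsilon_k>0$, or DFPD with $\tau_k\varepsilon_k\to0$ and $\inf_k\tau_k^2\varepsilon_k>0$. For all $0<s<n$, there exist a quadratic function with $\kappa=1$ and a feasible starting point such that $\{x^k\}$ converges to a point that is not a BF-vector.*

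**Proof** Let $\zeta>0$ be the infimum in the statement. For a small $\rho\in\,]0,1/2]$, take

$$f(x)=\frac\rho2\|x-x^*\|^2,\qquad x^*=3\sum_{i=2}^se_i+e_{s+1},\qquad x^0=2e_1+3\sum_{i=2}^se_i .$$

Write $a=x_1$ and $b=x_{s+1}$, and put

$$\lambda=\frac\rho{\rho+\tau},\qquad d=b-\lambda,\qquad M=\lambda+|d|\ge|b| .$$

We show that $M<a\le2$ throughout the run. As long as this holds, the selected support is $\{1,\dots,s\}$ and only $a$ and $b$ move. At each inner iterate, the corresponding components of $\nabla_xq_\tau$ are $\rho a$ and $(\rho+\tau)d$.

The inequalities hold at $x^0$ for every $\tau$, and $M$ does not increase when $\tau$ grows. Thus we only need to examine the $x$-steps.

*Armijo PD.* Let $\rho\le\min\{\gamma,\gamma\tau_0/4\}$ and $8\rho^2\le\gamma\zeta$. By (2), $\omega=\alpha(\rho+\tau)\le2-\gamma$, so that $|1-\omega|\le1-\gamma\omega/2$. Hence

$$a^+=(1-\alpha\rho)a,\qquad M^+\le M-\tfrac12\gamma\alpha\tau|d| .$$

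If $\gamma\tau|d|\ge2\rho M$, then $a^+-M^+\ge(1-\alpha\rho)(a-M)>0$.

Otherwise, $|d|<4\rho\lambda/(\gamma\tau)\le\lambda$. This gives $M\le2\rho/\tau$ and $(\rho+\tau)|d|\le\zeta/(2\tau)$. A step is taken only if the norm of the gradient exceeds $\zeta/\tau$, so $\rho a>\zeta/(2\tau)$. Therefore

$$a^+\ge\frac a2>\frac{\zeta}{4\rho\tau}\ge\frac{2\rho}\tau\ge M^+ .$$

*DFPD.* Let $\rho\le\tau_0/3$. Every move of $b$ reduces $|d|$, and hence $M$. At the beginning of outer iteration $k$, either $b=0$ or (4) holds with index $k-1$. Consequently, $M\le C/\tau_k$ during that iteration, where $C=2+\theta(1+\sup_l\nu_l)$. Since $\tau_l\varepsilon_l\to0$, this constant is bounded uniformly in $\rho\le1/2$.

The component $a$ can move only along $-e_1$, by a step $t$ with $\varepsilon_k<t\le2\rho a/(\rho+\tau_k)\le a/2$. After such a move,

$$a^+\ge\frac a2>\frac{\tau_k\varepsilon_k}{4\rho}\ge\frac\zeta{4\rho\tau_k}.$$

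If $\rho$ is small enough, the right-hand side exceeds $C/\tau_k\ge M$.

In both cases, (4) gives $\rho\,x_1^{k+1}\le\nu_k\to0$, and $|b|<a$. The limit is therefore $3\sum_{i=2}^se_i$. It has $s-1$ nonzero components, and its gradient is $-\rho e_{s+1}$. □

**Remark 4.2** For tolerances proportional to $\tau_k^{-m}$, DFPD has three regimes. If $0<m\le1$, its limit may be nonstationary. If $1<m\le2$, the Lu–Zhang conditions hold, but local optimality may fail for $\kappa=1$. If $m>2$, inequality (8) holds.

## 5 Bounds on the Objective Value

Although the limit need not be a local minimizer, its objective value admits a global bound. Fix an integer $1\le s^*<s$, and set

$$r=\frac s{s^*},\qquad\tau^*=\mu(\sqrt r-1),\qquad\Delta(x)=f(x)-f^* .$$

Throughout this section, $z$ denotes a vector with $\|z\|_0\le s^*$. We first consider an inner loop that ends with zero residual. The comparison of supports in the proof is the one used for hard thresholding in [12,13].

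**Proposition 5.1** *Let $0<\tau\le\tau^*$, $y=P(x)$ and $\nabla f(x)+\tau(x-y)=0$. Then*

$$\Delta(y)\le\Big(1+\frac{L(L-\mu)}{\tau^2+2\tau L+\mu L}\Big)\Delta(z),\qquad q_\tau(x,y)-f^*\le\frac\tau{\tau+\mu}\Delta(z).$$

**Proof** Let $I=I(x)$, $D=\|x-y\|^2$ and $m=\min_{i\in I}|x_i|$, and let $T$ be the support of $z$. We may assume $D>0$, since otherwise $x=y=x^*$. By strong convexity,

$$f(z)-f(x)\ge\sum_i\Big(\nabla_if(x)(z_i-x_i)+\frac\mu2(z_i-x_i)^2\Big).$$

Here $\nabla_if(x)=0$ for $i\in I$, and $\nabla_if(x)=-\tau x_i$ otherwise. The $i$th term is therefore:

- nonnegative, if $i\in I\cap T$;
- at least $\mu m^2/2$, if $i\in I\setminus T$;
- equal to $(\tau+\mu/2)x_i^2$, if $i\notin I\cup T$;
- at least $-\tau^2x_i^2/(2\mu)\ge(\tau+\mu/2)x_i^2-(\tau+\mu)^2m^2/(2\mu)$, if $i\in T\setminus I$.

We have $|I\setminus T|\ge s-s^*+|T\setminus I|\ge r|T\setminus I|$ and $(\tau+\mu)^2\le r\mu^2$. Hence the terms containing $m^2$ have a nonnegative sum, and

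$$\Delta(z)\ge\Delta(x)+\Big(\tau+\frac\mu2\Big)D. \tag{18}$$

Since $\nabla f(x)=\tau(y-x)$, Assumption 2.1 also gives

$$\Delta(y)\le\Delta(x)+\Big(\tau+\frac L2\Big)D,\qquad\frac{\tau^2D}{2L}\le\Delta(x)\le\frac{\tau^2D}{2\mu}.$$

The quotient of the bounds on $\Delta(y)$ and $\Delta(z)$ is nonincreasing in $\Delta(x)$. Evaluating it at $\Delta(x)=\tau^2D/(2L)$ proves the first claim.

For the second, let $V=\Delta(x)+\tau D/2$. Then $V\le\tau(\tau+\mu)D/(2\mu)$, and (18) gives $\Delta(z)\ge V+(\tau+\mu)D/2\ge(1+\mu/\tau)V$. □

The next lemma controls the effect of the later increases of the penalty.

**Lemma 5.1** *Let $V_k=q_{\tau_k}(x^{k+1},y^{k+1})-f^*$ and $\Omega_k=1+\theta L/\tau_k$. For each of the three methods,*

$$\sqrt{\Omega_{k+1}V_{k+1}}\le\sqrt{\Omega_kV_k}+\nu_k\sqrt{\frac{\theta-1}{2(\tau_k+L)}} .$$

**Proof** Write $\tau=\tau_k$, $F=\Delta(x^{k+1})$ and $D=\|x^{k+1}-y^{k+1}\|^2$, so that $V_k=F+\tau D/2$. By (4), $\tau\sqrt D\le\sqrt{2LF}+\nu_k$. Adding $L\sqrt D$ and applying the Cauchy–Schwarz inequality, we get

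$$(\tau+L)\sqrt D\le\sqrt{2L(\tau+L)V_k/\tau}+\nu_k .$$

By (5), $V_{k+1}\le V_k+(\theta-1)\tau D/2$. The triangle inequality in $\mathbb R^2$ now yields

$$\sqrt{V_{k+1}}\le\sqrt{\frac{\tau+\theta L}{\tau+L}V_k}+\frac{\nu_k\sqrt{(\theta-1)\tau/2}}{\tau+L}.$$

Multiplying by $\sqrt{\Omega_{k+1}}=\sqrt{(\tau+L)/\tau}$ gives the result. □

**Theorem 5.1** *Let any of the three methods be run from any feasible point, with $\tau_0\le\tau^*$ and $\nu_k\le\nu$ for all $k$. Put $t=(\sqrt r-1)/\theta$ and*

$$R_1=1+\frac{\kappa(\kappa-1)}{t^2+\kappa(2t+1)},\qquad R_2=\frac{t+\theta\kappa}{t+1}.$$

*Then, for every $z$ with $\|z\|_0\le s^*$ and every cluster point $\bar x$,*

$$\inf_k\sqrt{\Delta(y^k)}\le\sqrt{R_1\Delta(z)}+C\nu,\qquad\sqrt{\Delta(\bar x)}\le\sqrt{R_2\Delta(z)}+C\nu,$$

*where $C$ depends only on $\mu$, $L$, $\theta$ and $r$.*

**Proof** Let $k$ be the last index with $\tau_k\le\tau^*$, so that $\tau_k>\mu t$. Put $g=\nabla_xq_{\tau_k}(x^{k+1},y^{k+1})$ and $\eta=\nu/\sqrt{2\mu}$. Consider $\tilde f(x)=f(x)-g^Tx$, with gap $\tilde\Delta=\tilde f-\min\tilde f$. For every $x$,

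$$\tilde\Delta(x)=\Delta(x)-g^T(x-x^*)+\tilde\Delta(x^*)\le\Delta(x)+\nu\sqrt{\frac{2\Delta(x)}\mu}+\frac{\nu^2}{2\mu}=\big(\sqrt{\Delta(x)}+\eta\big)^2 .$$

Exchanging the roles of $f$ and $\tilde f$, we obtain $|\tilde\Delta^{1/2}-\Delta^{1/2}|\le\eta$ everywhere.

The pair $(x^{k+1},y^{k+1})$ satisfies the assumptions of Proposition 5.1 for $\tilde f$. Since $\tau_k>\mu t$, it follows that

$$\sqrt{\Delta(y^{k+1})}\le\sqrt{R_1}\big(\sqrt{\Delta(z)}+\eta\big)+\eta,\qquad\sqrt{V_k}\le\sqrt{\frac{\tau_k}{\tau_k+\mu}\Delta(z)}+2\eta .$$

The first inequality proves the first claim.

For the second, note that $\Omega_k\tau_k/(\tau_k+\mu)=(\tau_k+\theta L)/(\tau_k+\mu)\le R_2$. Lemma 5.1 then gives, for all $l\ge k$,

$$\sqrt{\Delta(x^{l+1})}\le\sqrt{\Omega_lV_l}\le\sqrt{R_2\Delta(z)}+2\eta\sqrt{1+\frac{\theta\kappa}t}+\nu\sum_{i\ge0}\sqrt{\frac{\theta-1}{2\mu t\theta^i}} .$$

The series converges, and we conclude by passing to the limit along a subsequence. □

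We finally show that these bounds are nearly attained.

**Theorem 5.2** *Let $\kappa>1$ and $1\le s^*<s$. Suppose that either*

$$R<\frac\kappa{2\sqrt r-1},\qquad\text{or}\qquad r\ge\kappa^2\ \text{ and }\ R\le1+\frac{(\kappa-1)^2}{10\,r}.$$

*Then there exist a dimension $n$, a quadratic function with condition number $\kappa$, and a vector $z$ with $\|z\|_0\le s^*$ and $\Delta(z)>0$, with the following property. Each of the three methods, started at the origin with any parameters satisfying (12), converges to a point $\bar x$, and*

$$\Delta(y^k)\ge\Delta(\bar x)\ge R\,\Delta(z)\qquad\text{for all }k .$$

**Proof** We use the functions (9). Given $U\ge1$, take $n$ large and $\xi\in[0,1]^{n-s}$ with its first $s^*$ components equal to one and $\|\xi\|^2=Us^*$. Let $\iota\in\mathbb R^{n-s}$ be the indicator vector of those components, and let $K>1$.

Both choices below satisfy the assumptions of Lemma 3.1. Hence every $y^k$ lies in $\{b=0\}$, and $\Delta(y^k)\ge\Delta(\bar x)=\rho Us^*/2$.

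*First case.* Take the uncoupled function with $h=-K\mathbf 1$ and $U=\sqrt r$, and let $z=(0,U\iota)$. The vector $U\iota-\xi$ is orthogonal to $\xi$ and has squared norm $s^*U(U-1)$. Therefore

$$\frac{\Delta(\bar x)}{\Delta(z)}=\frac{\kappa U}{K^2r+U(U-1)},$$

which tends to $\kappa/(2\sqrt r-1)$ as $K\downarrow1$.

*Second case.* Take the coupled function with $h=0$, $w=-K\mathbf 1$ and $U=K^2r/c^2\ge1$. Then $\bar x=0$. Along the direction $(0,\iota)$, the function $f$ has slope $-\rho s^*$ at the origin and curvature

$$s^*\Big(\mu+\frac{\rho+pc^2-\mu}U\Big)\le s^*\Big(\mu+\frac{L-\mu}U\Big).$$

Let $z$ be the minimizer of $f$ on this line. Then $z\ne x^*$ and

$$\Delta(z)\le(1-G)\Delta(\bar x),\qquad G=\frac{\kappa+1}{2(U+\kappa-1)}.$$

For $K=1$, the assumption $r\ge\kappa^2$ gives $U+\kappa-1\le5\kappa r/(\kappa-1)^2$, so that $G>(\kappa-1)^2/(10r)$. This strict inequality persists for $K$ slightly larger than one. The claim follows from $1/(1-G)\ge1+G$. □

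**Remark 5.1** As $\theta\downarrow1$, we have $t\to\sqrt r-1$. For slow and accurate runs with a small initial penalty, the worst-case ratio $\mathcal R$ of the best feasible iterate thus satisfies

$$\frac\kappa{2\sqrt r-1}\le\mathcal R\le1+\frac{\kappa-1}{2\sqrt r-1}.$$

For $r\ge\kappa^2$, it also satisfies

$$\frac{(\kappa-1)^2}{10\,r}\le\mathcal R-1\le\frac{\kappa(\kappa-1)}r .$$

For the cluster points, the same lower bounds hold, and the upper bound on the ratio is $1+(\kappa-1)/\sqrt r$.

**Remark 5.2** For comparison, let $f(x)=\frac\mu2\|x-x^*\|^2$, where $x^*$ has $s$ components equal to $1$ and $s^*$ components slightly smaller than $\kappa$. Keeping only the former gives a fixed point of iterative hard thresholding with step $1/L$, and its ratio is arbitrarily close to $\kappa^2/r$. For $r\le\kappa^2$, the ratio in Remark 5.1 is of the order of the square root of this value.

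## 6 Conclusions

For smooth, strongly convex objectives, we have shown that the exact, Armijo-type and derivative-free PD methods guarantee more than the Lu–Zhang conditions, provided that their inner loops are accurate enough. Local optimality of the limit is governed by the threshold (17), which becomes restrictive in high dimension. The bounds on the objective value do not depend on the dimension, apart from the accuracy required of DFPD. They apply when the initial penalty is at most $\mu(\sqrt r-1)$, and the stronger one concerns the best feasible iterate, which is therefore worth storing. For the derivative-free method, the tolerance must be tied to the penalty even to obtain stationarity.

Some questions remain open. We have not settled the case of equality in (17) for DFPD. For the cluster points, our bounds on the ratio differ by a factor of up to two as $\kappa\to\infty$, and for large $r$ they leave the excess over one between the orders $1/r$ and $1/\sqrt r$. Finally, our proofs use strong convexity at the dense iterates $x^k$, so an extension to restricted strong convexity would need further arguments.
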